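# When Is Machine Learning a Free Lunch for a Pre-Analysis Plan? Thresholds for the Randomized Normal Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pre-analysis plan commits to the two-sided $t$-test of a treatment effect in a regression with $k$ controls and $n$ observations. We ask how much machine learning (ML) can be added without lowering exact power at any alternative of the plan's model. That model is normal and linear, with a constant effect, fair-coin assignment, and any fixed controls of small maximal leverage. For $k\ge3$, we construct an exact test that is strictly more powerful than the plan at every such alternative. It also rejects whenever an arbitrary exact ML specification test has a $p$-value below a constant times $(k/n)^2(1-R^2)$. Under a further leverage condition, a $p$-value below $e^{-CL\sqrt n}(1-R^2)$ allows the plan to be replaced by any other test, on samples with moderate imbalance and plan statistic at most $L$. Both thresholds are sharp up to constants (in the exponent, for the second). With known variance, conventional levels and $k\le2$, nothing can be added.

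---

A pre-analysis plan buys credibility by fixing the analysis before the data can suggest a better one. Ludwig, Mullainathan, and Spiess (2019) propose leaving part of the analysis to an algorithm. They add a cross-fitted ML regressor to the pre-specified regression and show that this costs at most one degree of freedom. Their guarantee is asymptotic, and it requires the learner to converge to a limit that is not collinear with the other regressors.

Can the cost be zero, exactly and for every learner? The hardest case is a correctly specified plan. The learner then has nothing to find, and the $t$-test is uniformly most powerful unbiased given the assignment. We show that even there, randomization leaves a surplus of power that can pay for ML, and we determine how much it pays for.

Within the model described in the abstract, the results are as follows.

- **Adding a test.** With $k\ge3$ controls, an ML test can be added at no cost at a level of order $(k/n)^2(1-R^2)$, and at no higher order (Theorems 1 and 3). If $k$ is a small fixed fraction of $n$ and $R^2$ is bounded away from one, this level does not vanish as $n$ grows.
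- **Overriding the plan.** Replacing the plan by an arbitrary test, when the plan's statistic is at most $L$, requires evidence of order $e^{-\Theta(L\sqrt n)}$. Under a leverage condition, such evidence suffices (Theorems 2 and 3). Fixed misspecification that the learner detects supplies it. One test can therefore dominate the plan in its own model and deliver the first-order gain of ML controls outside it (Remark 1).
- **Few controls.** With known variance and level below $0.317$, the plan is admissible when $k\le2$ (Theorem 4).

The surplus is a Stein (1956) effect in the control coefficients. Brown (1990) and Spiess (2017) use such an effect to improve on least-squares *estimation* with Gaussian covariates. Portnoy and Stein (1971) give a testing example in three dimensions, and Marden and Perlman (1980) characterize admissible invariant tests with Gaussian covariates.

Our construction borrows two devices. The first is to let the fitted controls choose between the two tails, as in Hoff and Yu (2019) and Sengupta and Janson (2024), whose tests gain for favorable coefficients. The second is to move level between ancillary outcomes, as in the example of Cox (1958). We combine them so that no alternative loses.

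Power enhancement (Fan, Liao, and Yao 2015) also adds rejections to an existing test, at an asymptotically negligible cost in size. Wager (2024) and Fava (2026) address validity when the learner is irregular. These papers do not give finite-sample dominance over a plan.

## I. Setup

**Assumption 1 (Design).** The controls form a fixed $n\times k$ matrix $X$ of rank $k\le n-2$. A constant counts as a control. The assignment $W\in\{-1,1\}^n$ consists of fair coin flips, redrawn if $W$ lies in the column space of $X$.

**Assumption 2 (Outcomes).** $Y=X\gamma+\tau W+\sigma\mathcal E$, where $\mathcal E\sim\mathcal N(0,I_n)$ is independent of $W$, and $\gamma,\tau,\sigma$ are unknown.

**Assumption 3 (ML evidence).** The statistic $p$ is uniform on $[0,1]$ given $W$, for all $\gamma,\tau,\sigma$. It may use further fixed covariates and auxiliary randomness.

Assumption 3 does not restrict the learner. For example, train any $\hat f$ on half of the units. Add $\hat f$ or $W\hat f$ to the regression on the other half, and let $p$ be its classical $t$-test $p$-value. If the new regressor is collinear, draw $p$ uniformly. A cross-fitted statistic can instead be calibrated by rotating residuals (Shah and Bühlmann 2018).

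Let $Q$ be an orthonormal basis of the column space of $X$. Write
$$P=QQ',\qquad h=\max_iP_{ii},\qquad \lambda=k/n\le h,\qquad N=n-k.$$
The imbalance is $w=Q'W$, with $b=\|w\|$ and $m=\sqrt{n-b^2}$. Define
$$U=Q'Y,\qquad r=\|Y-PY\|,\qquad Z=\frac{\sqrt N\,W'(Y-PY)}{mr},\qquad s=\frac{r^2}{r^2+\|U\|^2}.$$
Thus $s=1-R^2$, for the uncentered $R^2$ of $Y$ on $X$.

The plan is the level-$\alpha$ $t$-test of $\tau=0$, which has the form $\phi=1\{|Z|>z\}$. We call a test **free** if it has level $\alpha$ and at least the power of $\phi$ at every $(\gamma,\tau,\sigma)$. It is **strictly free** if it rejects with probability exactly $\alpha$ whenever $\tau=0$, and has higher power than $\phi$ whenever $\tau\ne0$.

We also treat known $\sigma$. In that case we redefine $r=\sigma\sqrt N$, so that $\phi$ is the $z$-test. Theorems 1–3 and their proofs cover both cases.

Given $W$, the statistic $(U,r,Z)$ is complete and sufficient. By Basu's theorem, $p$ is independent of $(W,U,r,Z)$. Under the null, $Z$ is symmetric and independent of $(W,U,r)$, with density proportional to $(1-Z^2/N)^{(N-3)/2}$ (standard normal if $\sigma$ is known). We write $\mathrm E_0$ for the null expectation over $(Z,p)$ alone.

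In the proofs we take $\sigma=1$ and put $\mu=Q'X\gamma$. Given $W$, we have $U\sim\mathcal N(\mu+\tau w,I)$, independently of $(r,Z)$. The likelihood ratio of $(r,Z)$ against the null is
$$\exp(xZ-\tau^2m^2/2),\qquad x=\tau mr/\sqrt N.\tag{1}$$

Constants $c,C>0$ depend only on $\alpha\in(0,1)$ and may change from line to line. We write $\asymp$ for equality up to such constants. The symbol $o(1)$ denotes a quantity that tends to zero as $h\to0$, uniformly in the data and parameters. Note that $n\ge k/h$.

## II. The Augmented Test

Given numbers $(a,\delta,\varepsilon)$ with $\varepsilon\ge0$, let $\psi$ reject when
$$p\le\varepsilon,\qquad\text{or}\qquad Z>z_+,\qquad\text{or}\qquad Z<-z_-.$$
The critical values solve
$$\mathrm E_0[\psi-\phi]=a,\qquad \mathrm E_0[(\psi-\phi)Z]=z\delta.\tag{2}$$
So $a$ changes the level, $\delta$ moves level between the tails, and $\varepsilon$ is the level given to ML. For $x\ge0$, put $B(x;a,\delta,\varepsilon)=\mathrm E_0[(\psi-\phi)e^{xZ}]$.

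**Proposition 1 (Moving the critical values).** *Let $N$ be large and $d=|a|+|\delta|+\varepsilon$ small. Then (2) has a unique solution near $z$, with $|z_\pm-z|\le Cd$, and:*

1. $|B-a\cosh zx-\delta\sinh zx|\le C(a^2+\delta^2+\varepsilon)\,x\sinh(zx)\,e^{Cdx}$.
2. $B\ge-Cd\cosh(zx)e^{Cdx}$. *If $\delta=0$ and $a\le0$, then $B\ge-d\cosh(zx)e^{Cdx}$.*
3. *If $\delta=0$ and $a\ge2\varepsilon$, then $B\ge(a-\varepsilon)\cosh(zx)e^{-Cax}$ and $B\ge c\min(a,1/x)\cosh zx$.*
4. *If $\delta\ge8(|a|+\varepsilon)$ and $x\ge C$, then $B\ge c\min(\delta,1/x)\cosh zx$.*
5. *$B$ is concave in $(a,\delta,\varepsilon)$. If $a\ge4\varepsilon$, then $B(x;a,\delta,\varepsilon)\ge B(x;0,\delta,0)$.*

*Proof.* Let $\Delta_\pm$ be the changes in the two null tail probabilities. Let $G(t)$ be the integral of the upper quantile function of $Z$ from $\alpha/2$ to $\alpha/2+t$, so that $G'(0)=z$. Then (2) reads
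$$\varepsilon(1-\alpha)+(1-\varepsilon)(\Delta_++\Delta_-)=a,\qquad(1-\varepsilon)\{G(\Delta_+)-G(\Delta_-)\}=z\delta.$$
The null density converges smoothly near $\pm z$ as $N\to\infty$, so the implicit function theorem applies uniformly. The gradient of $\Delta_\pm$ in $(a,\delta,\varepsilon)$ is $\frac12(1,\pm1,\alpha-1)+O(d)$.

Averaged over $p$, the function $\psi-\phi$ equals $\varepsilon$ on a central interval and zero in the tails. In between lie two strips of width at most $Cd$, where it has absolute value $1-\varepsilon$ or $1$.

For part 1, subtract from $e^{xZ}$ its chord $\cosh zx+(Z/z)\sinh zx$. By (2), the chord contributes $a\cosh zx+\delta\sinh zx$. The difference is at most $Cx\sinh zx$ in absolute value on the central interval, and at most $Cd\,x\sinh(zx)e^{Cdx}$ on the strips.

For parts 2–4, first discard the nonnegative contribution $\varepsilon$ on $[-z,z]$ and on any strip added to the acceptance interval. What remains is $\pm(1-\varepsilon)$ on the strips. This gives part 2 and the first bound in part 3, since for $\delta=0$ the strips are symmetric and $2(1-\varepsilon)\Delta_\pm=a-(1-\alpha)\varepsilon$. For the second bound in part 3, keep only the points within $1/x$ of $\pm z$. In part 4, $\Delta_+\ge\delta/4$, so the upper strip contributes at least $c\min(\delta,1/x)e^{zx}$. The lower strip costs at most $C\delta$.

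For part 5, $e^{xZ}$ lies below its chord on $[-z_-,z_+]$ and above it elsewhere. Hence $\psi$ maximizes $B$ among functions of $Z$ with values in $[\varepsilon,1]$ that satisfy (2). This implies concavity. If $a\ge4\varepsilon$, both $\Delta_\pm$ increase along the segment from $(0,\delta,0)$ to $(a,\delta,\varepsilon)$. ∎

We now let the three inputs depend on $(W,U,r)$. Put
$$\Gamma=2k+K,\qquad\omega=(1-b^2/\Gamma)_+,\qquad\chi=1\{b^2>k\}-\mathrm P(b^2>k).$$
Let $T$ truncate its argument to $[-M,M]$. The **augmented test** uses
$$a=\eta\lambda s\chi,\qquad\delta=\kappa\lambda\sqrt s\;\omega\,T\!\left(\frac{w'U}{\sqrt{r^2+\|U\|^2}}\right),\qquad\varepsilon=\varepsilon_0\lambda^2s.\tag{3}$$

The term $\delta$ favors the tail suggested by the imbalance in fitted values, and it produces the gain at small effects. The term $a$ favors poorly balanced assignments, which account for most type II errors at large effects.

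The constants are chosen in the order $K,M,\kappa,\eta,\varepsilon_0,h_0$. The first two are large and the others small, each relative to those before it. We assume $h\le h_0$. Constants $c_*,C_*$, and the $o(1)$ terms, may depend on the first five.

By (1), an assignment enters the power comparison with weight $e^{\beta b^2}$, where $\beta=\tau^2/2$. Write $\Lambda(\beta)=\log\mathrm Ee^{\beta b^2}$. Let $\mathrm P_\beta$ be the law of $W$ reweighted by $e^{\beta b^2}$, and put $\bar b^2=\mathrm E_\beta b^2$.

**Proposition 2 (Imbalance under reweighting).** *Let $h\le h_0$.*

1. *For $0\le\beta\le0.45$ and $\|v\|\le1$,*
$$k-o(1)\le\bar b^2\le\frac{(1+o(1))k}{1-2\beta},\qquad\mathrm E_\beta(w'v)^2\le\frac{1+o(1)}{1-2\beta},\qquad\mathrm E_\beta e^{|w'v|}\le C,$$
$$\mathrm E_\beta\exp\frac{|b^2-\bar b^2|}{40\sqrt k}\le C,\qquad\mathrm P_\beta(b^2\le k/2)\le Ce^{-ck}.$$
2. *$c\le\mathrm P(b^2>k)\le1-c$ and $\mathrm E[b^2-k\mid b^2>k]\ge c\sqrt k$.*
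3. *$\Lambda(\beta)\ge2.3\beta k$ for $\beta\ge0.44$, and $\Lambda(\beta)\ge c\beta k/h$ for $\beta\ge0.6$.*

*Proof.* At most $2^k$ sign vectors lie in the column space of $X$. For $\beta\le0.6$ their total weight is at most $2^{k-n}e^{0.6n}\le e^{-cn}$. In this range we may therefore argue with unconditioned coin flips.

We use the following inequality of Eldan, Koehler, and Zeitouni (2022, Theorem 1). Suppose $W$ has probabilities proportional to $\exp(W'JW/2+g'W)$ on $\{-1,1\}^n$, where $J$ is positive semidefinite and $\|J\|<1$. Then every function $f$ satisfies
$$\operatorname{Var}f\le(1-\|J\|)^{-1}\sum_i\mathrm E\operatorname{Var}(f\mid W_{-i}).$$

For $|\beta|\le0.48$, take $J=2\beta P$ if $\beta\ge0$, and $J=2|\beta|(I-P)$ otherwise. Then $\operatorname{Var}(w'v)\le\|v\|^2/(1-2|\beta|)$ for every field $g$. Since $w$ is symmetric when $g=0$, integrating twice in $g$ gives the bounds on $w'v$ and the upper bound on $\bar b^2$.

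For $f=b^2$, the conditional variances sum to at most
$$4\sum_i\big((PW)_i-P_{ii}W_i\big)^2\le8(b^2+k).$$
Hence $\Lambda''\le Ck$. Together with $\Lambda'(\beta)\ge\Lambda'(0)=k$ for $\beta\ge0$, this gives the rest of part 1.

At $\beta=0$, the variable $b^2-k$ has mean zero, variance $2(k-\sum_iP_{ii}^2)\ge k$, and fourth moment at most $Ck^2$. So its positive and negative parts both have mean at least $c\sqrt k$. Cauchy–Schwarz gives part 2.

For part 3, let $q_i'$ be the rows of $Q$, and let $g\sim\mathcal N(0,I_k)$. Then $e^{\Lambda(\beta)}=\mathrm E\prod_i\cosh(\sqrt{2\beta}\,q_i'g)$. Change the law of $g$ to $\mathcal N(0,vI)$, and apply Jensen's inequality with $\log\cosh t\ge t^2/2-t^4/12$. This yields
$$\Lambda(\beta)\ge k\{\beta v-\beta^2v^2h-(v-1-\log v)/2\}.$$
Take $(\beta,v)=(0.44,8)$ and $(\beta,v)=(0.6,1/(8h))$. The bounds extend to larger $\beta$ because $\Lambda(\beta)/\beta$ is nondecreasing. ∎

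## III. Power of the Augmented Test

At $\tau=0$, $s$ is independent of $W$. So $\mathrm Ea=0$, and the size is exactly $\alpha$. Reversing the signs of $(W,Z)$ shows that power is even in $\tau$, so we take $\tau>0$.

Write $U=y+\tau w$ with $y\sim\mathcal N(\mu,I)$. By (1), the gain in power over the plan is
$$e^{-n\tau^2/2}\,\mathrm E\,\mathcal J(r,y),\qquad\mathcal J(r,y)=\mathrm E_W\big[e^{\beta b^2}B(x;a,\delta,\varepsilon)\big].\tag{4}$$
Here $r$ has its null law, and $r,y,W$ are independent.

Fix $(r,y)$ and put
$$D_v=r^2+\|y+vw\|^2,\quad s_0=\frac{r^2}{D_0},\quad\theta=\tau\sqrt n,\quad u=\frac{\tau k}{\sqrt{D_0}},\quad t=\tau b.$$
Let $x_0$ and $\bar x$ be the values of $x$ at $b^2=0$ and $b^2=\bar b^2$. Call $r$ **typical** if
$$\sqrt n/2\le r\le2\sqrt n+16(z+1)\tau.$$

Since $W$ is symmetric, we may average over each pair $\pm W$. Let $\tilde s$ and $\tilde\delta$ be the pair averages of $s$ and $\delta$. For $|v|\le\tau$, the ratio $\sqrt{D_v/D_0}$ and its inverse are at most $1+t/r$. Moreover,
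$$e^{-t^2/r^2}\le\tilde s/s_0\le1+4t^2/r^2.\tag{5}$$
The lower bound follows from convexity. The upper bound follows from $\tilde s/s_0\le1+4\tau^2(w'y)^2/(D_\tau D_{-\tau})$ and $D_\tau D_{-\tau}\ge r^2\|y\|^2$.

Next put $\zeta_v=w'(y+vw)/\sqrt{D_v}$ and $F(v)=T(\zeta_v)/\sqrt{D_v}$. Differentiation gives
$$\tilde\delta=\frac{\kappa\lambda r\omega}2\int_{-\tau}^\tau F'(v)\,dv,\qquad D_vF'=T'(\zeta_v)(b^2-\zeta_v^2)-T(\zeta_v)\zeta_v.$$
Since $\zeta_v^2\le b^2$ and $T'(\zeta)\ge1-\zeta^2/M^2$,
$$|D_vF'|\le b^2,\qquad D_vF'\ge b^2-2\zeta_v^2-b^2\zeta_v^2/M^2.\tag{6}$$
The term $b^2-2\zeta_v^2$ plays the role of Stein's $k-2$.

**Proposition 3 (Component gain from the choice of tail).** *Let $k\ge3$ and $\beta\le0.45$, and let $r$ be typical. Put*
$$\Xi=\begin{cases}\lambda^2s_0\,\bar x\sinh z\bar x&\text{if }u\le\sqrt M,\\ \cosh(z\bar x)/\bar x&\text{if }u>\sqrt M.\end{cases}$$

1. *If $\tau\le0.1$, then $\mathrm E_\beta B(x;a,\delta,\varepsilon)\ge c\kappa\,\Xi$.*
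2. *In all cases, $\mathrm E_\beta B(x;0,2\delta,0)\ge-C\kappa k^{-1/2}\,\Xi$.*

*Proof.* In this range,
$$r\asymp\sqrt n,\qquad\bar x\asymp x_0\asymp\theta,\qquad s\asymp s_0,\qquad\lambda\sqrt{s_0}\,\theta\asymp u\le2\sqrt{k\lambda}.$$
All norms below are under $\mathrm P_\beta$.

We have $|x-\bar x|\le C\theta|b^2-\bar b^2|/n$. Let $R$ be the ratio of $\cosh zx$, $\sinh zx$, or $x\sinh zx$ to its value at $\bar x$. Proposition 2 gives $\|R-1\|_4=o(1)$. For $\cosh zx$ it also gives $\|R-1\|_2\le C\lambda\min(\theta,\theta^2)$.

Let $\bar\omega$ and $\rho$ be the mean and standard deviation of $\omega$. Then $\rho\le C\sqrt k/\Gamma\le C\min(k,K)^{-1/2}$, and every variable $V$ satisfies
$$|\mathrm E_\beta[\omega V]-\bar\omega\,\mathrm E_\beta V|\le\rho\|V\|_2.\tag{7}$$
If $\tau\le0.1$, then $\bar\omega\ge0.4$. Where $\omega>0$, we have $t/r=o(1)$, and so $D_v=(1+o(1))D_0$. Write $\zeta=\zeta_0$, which has the form $w'v$ with $\|v\|\le1$.

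*Case $u\le\sqrt M$.* Where $\omega>0$,
$$\zeta_v^2\le1.1\zeta^2+C\tau^2b^4/D_0.$$
The last term is $o(1)b^2$, and it is also at most $CM(2+K)^2$. For large $M$, (6) therefore gives
$$D_0F'\ge V:=0.95b^2-2.2\zeta^2-2b^2\zeta^2/M^2.$$
By Proposition 2, $\|V\|_4\le Ck$ and $\mathrm E_\beta V\ge k/10-C$. If $\tau\le0.1$, the same proposition and $k\ge3$ give $\mathrm E_\beta V\ge k/10$.

Apply (7) to $VR$, and use $\lambda\tau rk/D_0\asymp\lambda^2s_0\bar x$. We obtain
$$\mathrm E_\beta[\delta\sinh zx]\ge\begin{cases}\kappa\Xi\,(c\bar\omega-C\rho)&\text{if }\tau\le0.1,\\ \kappa\Xi\,(c\bar\omega-Ck^{-1/2})&\text{always.}\end{cases}$$

Now use Proposition 1(1), noting that $dx\le C(\kappa M+\eta)\sqrt M\le1$. By (7), the remainder from $\delta^2$ has mean at most $C\kappa^2M^2(\bar\omega+\rho)\Xi$. This proves part 2, with $2\kappa$ in place of $\kappa$.

For part 1, the remainder from $a^2+\varepsilon$ has mean at most $C(\eta^2+\varepsilon_0)\Xi$. Also $\mathrm E_\beta\chi\ge0$, because $\chi$ is centered and both $\chi$ and the weight increase in $b^2$. By (5) and the bound on $R$,
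$$\mathrm E_\beta[a\cosh zx]\ge-C\eta\lambda^2s_0\min(\theta,\theta^2)\cosh z\bar x\ge-C\eta\,\Xi.$$
The order in which the constants were chosen gives part 1.

*Case $u>\sqrt M$.* Now $k\ge u^2/(4\lambda)$ and $\bar x\ge cu/\lambda$. By Proposition 1(5), setting $a=\varepsilon=0$ on $\{b^2>k\}$ can only lower $B$. Since $\omega\ge1/2$ on $\{b^2\le k\}$, we then have $|a|+\varepsilon\le C\eta\lambda\sqrt{s_0}\,\omega$ everywhere. In particular, $B=0$ where $\omega=0$.

Let $A=\{b^2\ge k/2,\ |\zeta|\le u/4\}$. Proposition 2 gives $\mathrm P_\beta(A^c)\le Ce^{-u/4}$. On $A\cap\{\omega>0\}$ we have $\zeta_\tau\ge1$, so $\delta\ge c\kappa\lambda\sqrt{s_0}\,\omega$. Apply Proposition 1(4) on $A$ and Proposition 1(2) on $A^c$:
$$B\ge\kappa\,\Xi\,\omega V,\qquad V=\big(c1_A-CMu\,e^{C\kappa Mu}1_{A^c}\big)R.$$
Here $R$ is the ratio for $\cosh zx$. Since $M\le u^2$ and $\kappa M$ is small, the negative part of $V$ has $L^2$ norm at most $Cu^3e^{-u/32}$. For large $M$, therefore, $\mathrm E_\beta V\ge c$ and $\|V\|_2\le C$.

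By (7), $\mathrm E_\beta B\ge\kappa\Xi(c\bar\omega-C\rho)$. This proves part 1. The same argument with $(0,2\delta,0)$ proves part 2. ∎

For larger effects, define $H(\beta)=\exp\{\Lambda(0.99\beta)-\beta k/100\}$. By Proposition 2(3),
$$H(\beta)\ge e^{\beta\Gamma+\beta k/4-K}\quad(\beta\ge0.45),\qquad H(\beta)\ge e^{c\beta k/h}\quad(\beta\ge1).\tag{8}$$

**Proposition 4 (Component gain from the choice of level).** *Let $\tau\ge0.1$, and let $r$ be typical. Put $I=\mathrm E_W[e^{\beta b^2}B(x;2a,0,2\varepsilon)]$. Then*
$$I\ge c_*\lambda s_0\cosh(zx_0)H(\beta).$$
*If $\beta\le0.45$, then also $I\ge c_*e^{\Lambda(\beta)}\min(\lambda s_0,1/\theta)\cosh z\bar x$.*

*Proof.* Split $I=I_++I_-$ according to whether $b^2>k$, and write $\pi=\mathrm P(b^2>k)$. We have $x_0\le C\beta\sqrt n$ and $0\le x_0-x\le x_0b^2/n$. Put
$$\beta'=\beta-2\beta/r^2-zx_0/n\ge\beta(1-C/\sqrt n).$$
Each of $(\beta-\beta')k$, $\lambda x_0$, $\beta k/r^2$ and $\varepsilon/|a|$ is $o(1)\beta\sqrt k$. So (5) and Proposition 1(2–3) give
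$$I_+\ge2\eta\lambda s_0\cosh(zx_0)\,(1-\pi)\,e^{-o(1)\beta\sqrt k}\,\mathrm E[e^{\beta'b^2};b^2>k],$$
$$I_-\ge-2\eta\lambda s_0\cosh(zx_0)\,\pi(1-\pi)\,e^{\beta k+o(1)\beta\sqrt k}.$$

By Jensen's inequality and Proposition 2(2), the expectation in the first line is at least $\pi e^{\beta'k+c\beta\sqrt k}$. Hence $I\ge(1-e^{-c\beta\sqrt k})I_+\ge cI_+$.

The same expectation is at least $\pi e^{\Lambda(\beta')}$, which gives the first claim. For the second, apply the second bound of Proposition 1(3) to $I_+$. Then use $\mathrm P_\beta(b^2>k)\ge\pi$ and $\|R-1\|_4=o(1)$. ∎

The two components together cover all alternatives.

**Theorem 1 (Adding an ML test).** *There are constants $h_0,c>0$, depending only on $\alpha$, with the following property. Under Assumptions 1–3, if $k\ge3$ and $h\le h_0$, the augmented test is strictly free and rejects whenever*
$$p\le c\,(k/n)^2s.$$
*For $\theta=\tau\sqrt n/\sigma\in[-1,1]$, its power exceeds that of the plan by at least*
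$$\frac{c\,(k/n)^2\,\theta^2}{1+\|X\gamma\|^2/(n\sigma^2)}.$$

*Proof.* Put $s_1=n/(n+\|y\|^2)$, and let $x_1$ be the value of $x_0$ at $r=\sqrt n/2$. Define
$$\mathcal M=\begin{cases}\tau^2e^{\Lambda(\beta)}&\text{if }\beta\le0.45,\\ \cosh(zx_1)H(\beta)&\text{if }\beta>0.45.\end{cases}$$
We show that, for every $y$,
$$\mathrm E_r\,\mathcal J(r,y)\ge c_*n^{-2}s_1\mathcal M.\tag{9}$$
By (4), this proves that the test is strictly free.

*Typical $r$.* We claim that $\mathcal J\ge c_*n^{-2}s_1\mathcal M$. For $\tau\le0.1$, this follows from Proposition 3(1). For $\tau>0.1$, concavity gives
$$B(x;a,\delta,\varepsilon)\ge\tfrac12B(x;2a,0,2\varepsilon)+\tfrac12B(x;0,2\delta,0).$$
It suffices to show that the second term costs at most $o(1)I$.

If $\beta\le0.45$, Proposition 3(2) bounds that cost by
$$C_*e^{\Lambda(\beta)}k^{-1/2}\min(u^2,1)\cosh(z\bar x)/\theta.$$
Now $k^{-1/2}u^2/\theta\le C\sqrt\lambda\cdot\lambda s_0$, and $k^{-1/2}\min(u^2,1)\le2\sqrt\lambda$. The second bound of Proposition 4 shows that the cost is $o(1)I$.

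If $\beta>0.45$, only assignments with $b^2\le\Gamma$ contribute. By (6) and Proposition 1(1), the cost is at most
$$C_*\lambda^2s_0\Big(1+\frac{\tau\sqrt\Gamma}r\Big)^2\Big(\frac{\tau n}r+x_0\Big)\cosh(zx_0)\,e^{\beta\Gamma+C_*\lambda x_0}.$$
This is at most $o(1)\,\beta k\,e^{o(1)\beta k}\lambda s_0\cosh(zx_0)e^{\beta\Gamma}$. By (8) and the first bound of Proposition 4, it is $o(1)I$. The claim follows.

*Atypical $r$.* Write $\Pi=n+r+1/r+\tau$. Suppose first that $\beta\le0.45$. Apply Proposition 1(1) to every assignment, and average over pairs. Because $\mathrm E\chi=0$, the term in $a$ equals
$$\eta\lambda s_0\,\mathrm E\big[\chi\{e^{\beta b^2}(\tilde s/s_0)\cosh zx-1\}\big].$$
By (5) and (6), this term, the term in $\delta$, and the remainder each carry a factor $\tau^2/D_0$. Thus
$$\mathcal J\ge-C_*\Pi^Ce^{Cr}s_1\mathcal M.$$

Suppose next that $\beta>0.45$. Assignments with $b^2>\Gamma$ have $B\ge0$. The same expansion for the others gives
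$$\mathcal J\ge-C_*\Pi^Cs_1\,e^{\beta\Gamma+C_*\lambda x_0}\cosh zx_0.$$
For $r<\sqrt n/2$, we have $e^{C_*\lambda x_0}\cosh zx_0\le e^{o(1)\beta k}\cosh zx_1$. For $r$ above the typical range, the same product is at most $e^{r^2/8}$. By (8), $H(\beta)$ absorbs $e^{\beta\Gamma+o(1)\beta k}$ and all powers of $\tau$.

Standard $\chi^2_N$ tail bounds give
$$\mathrm E\big[(n+r+1/r)^Ce^{Cr};\,r<\sqrt n/2\big]+\mathrm E\big[(n+r+1/r)^Ce^{r^2/8};\,r>2\sqrt n\big]\le e^{-cn}.$$
So atypical values cost at most $C_*e^{-cn}s_1\mathcal M$, while typical values have probability at least $1/2$. This proves (9).

Finally, if $|\theta|\le1$, then $u\le\sqrt M$. Proposition 3(1) gives $\mathcal J\ge c_*\lambda^2\theta^2s_1e^{\Lambda(\beta)}$ for typical $r$. Jensen's inequality gives $\mathrm Es_1\ge1/(2+\|\mu\|^2/n)$, and the stated bound follows. ∎

Adding rejections is enough to report new findings. To use ML controls, a researcher must also be able to accept where the plan rejects. The same surplus pays for this at a higher price.

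**Theorem 2 (Overriding the plan).** *There are constants $h_0,C>0$, depending only on $\alpha$, with the following property. Let Assumptions 1–3 hold, with $k\ge3$, $L\ge C$, and*
$$h\le\min\{h_0,\ k/(CL\sqrt n)\}.$$
*For every test $\psi'$, there is a strictly free test that coincides with $\psi'$ on the event*
$$O=\{p\le s\,e^{-CL\sqrt n},\ \ |Z|\le L,\ \ b^2\le2k+\sqrt n\}.$$

*Proof.* Write $C_1$ for the constant in the statement, and put $\varepsilon'=se^{-C_1L\sqrt n}\le\varepsilon$. Define
$$g(Z)=\mathrm E[(1-\psi')1_O\mid W,U,r,Z]\in[0,\varepsilon'].$$
By sufficiency, $g$ does not depend on the parameters. Use $\psi'$ on $O$. Elsewhere use the augmented test, with $(a,\delta)$ replaced by
$$\big(a+\mathrm E_0g,\ \delta+\mathrm E_0[gZ]/z\big).$$

Given $(W,U,r)$, this changes the rejection probability by a function $\ell(Z)$. It is supported on $|Z|\le L$, and
$$\mathrm E_0\ell=\mathrm E_0[\ell Z]=0,\qquad\mathrm E_0|\ell|\le C\varepsilon'.$$
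The size is therefore unchanged, and $|\mathrm E_0[\ell e^{xZ}]|\le C\varepsilon'L^2x^2e^{L|x|}$.

Gaussian concentration gives $\mathrm Ee^{vr}\le e^{v\sqrt n+v^2/2}$ for $v\ge0$. The leverage condition implies $L\le\sqrt n$. So, for either sign of $\tau$, the change in $\mathrm E_r\mathcal J$ is at most
$$(n+|\tau|)^C\,\tau^2s_1\,e^{CL\sqrt n(1+\beta)-C_1L\sqrt n}\;\mathrm E\big[e^{\beta b^2};\,b^2\le2k+\sqrt n\big].$$

For large $C_1$, this is less than half of the bound (9). When $\beta\le0.45$, the last factor is at most $e^{\Lambda(\beta)}$. When $0.45<\beta\le1$, use the first bound in (8). When $\beta>1$, use the second bound in (8) together with $k/h\ge C_1L\sqrt n$. ∎

**Remark 1 (First-order gains outside the plan's model).** Suppose that covariates and baseline outcomes $y_i^0$ are i.i.d., with $Y_i=y_i^0+\tau_nW_i$ and $\tau_n=O(n^{-1/2})$. Assume the following:

- The number $k\ge3$ is fixed. The controls have finite sixth moments and a nonsingular second-moment matrix, and $y^0$ has a finite fourth moment.
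- The learner converges in mean square to a function $f$ of the covariates.
- The partial correlation of $f$ with $y^0$, given the controls, exists and is not $0$ or $\pm1$.

Take the held-out $p$-value from Section I and $L=\log n$. Use the test of Theorem 2 when its conditions hold, and the plan otherwise. *This test coincides with $\psi'$ with probability tending to one.*

Indeed, $h=O_{\mathrm P}(n^{-2/3})$, and $Z$, $b^2$ and $1/s$ are bounded in probability. By the law of large numbers, the squared held-out $t$-statistic divided by $n$ has a positive limit. So $-\log p$ is of order $n$, and $\mathrm P(O)\to1$.

One may take $\psi'$ to be the robust test with a cross-fitted ML control of Ludwig, Mullainathan, and Spiess (2019). The resulting test has the asymptotic size and local power of theirs in this setting. It remains strictly free under Assumption 2.

## IV. Limits of the Free Lunch

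The next result applies to all free tests, however they are constructed.

**Theorem 3 (Sharpness of both thresholds).** *Let Assumptions 1–3 hold with $k\ge1$ and $h\le h_0$. Let $\psi$ be free, and let $\epsilon\in[0,1]$.*

1. *If $\psi$ rejects whenever $p\le\epsilon s$, then $\epsilon\le C(k/n)^2$.*
2. *Let $C\le L\le\sqrt n/C$. If $\psi$ accepts whenever $p\le\epsilon s$, $|Z|\le L$ and $b^2\le2k+\sqrt n$, then $\epsilon\le e^{-L\sqrt n/10}$.*

Part 2 shows that Theorem 2 cannot be improved, beyond the constant in the exponent, as a statement about every $\psi'$.

*Proof.* For part 1, power is continuous in $\tau$, so $\psi$ rejects with probability exactly $\alpha$ under every null. The statistic $(U,r)$ is complete under the null. Hence $\psi-\phi$ has conditional null mean zero given $(U,r)$.

Take $\sigma=1$ and $\mu\sim\mathcal N(0,vI)$ with $v=1/\lambda$. Let $\mathbb P_0$ be the resulting law with $\tau=0$. Let $\mathbb P_1$ be the law with $\tau=\pm n^{-1/2}$, the sign chosen at random. With $\nu=w'U/(\sqrt n(1+v))$, the likelihood ratio is
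$$\mathcal L=\cosh\Big(\frac{mrZ}{\sqrt{nN}}+\nu\Big)\exp\Big\{-\frac{m^2}{2n}-\frac{b^2}{2n(1+v)}\Big\}.$$
Put $\mathcal L_0=e^{-1/2}\cosh(rz/\sqrt N)$ and $\xi=|\nu|+b^2/n$. Under both laws, $\xi^2$ has mean at most $C\lambda^2$.

Let $\mathcal G=\{1/2\le r/\sqrt N\le2,\ \xi\le c\}$. On $\mathcal G$, the function $\mathcal L$ is convex in $Z$. For $|Z|\le z+1$ it is within $C\xi$ of $e^{-1/2}\cosh(rZ/\sqrt N)$. Therefore, on $\mathcal G$,
$$(\psi-\phi)(\mathcal L-\mathcal L_0)\le C\xi\,1\{||Z|-z|\le C\xi\}-c\,\psi\,1\{|Z|\le z/2\}.$$
The complement of $\mathcal G$ contributes at most $\mathbb P_1(\mathcal G^c)+\mathbb E_0[\mathcal L_0;\mathcal G^c]\le C\lambda^2$. Since $\psi$ is free and $\mathcal L_0$ depends only on $r$,
$$0\le\mathbb E_0[(\psi-\phi)(\mathcal L-\mathcal L_0)]\le C\lambda^2-c\,\mathbb E_0[\psi;\,|Z|\le z/2,\ \mathcal G].$$
Finally, $\mathbb E_0\|U\|^2=n+k$. So $s\ge c$ on a part of $\mathcal G$ with probability at least $c$, and the last expectation is at least $c\epsilon$.

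For part 2, take $\gamma=0$, $\sigma=1$ and $\tau=1/2$, so that $\beta=1/8$. By (1), the plan's type II error is at most $e^{-n/8+\Lambda(\beta)+C\sqrt n}$.

By Proposition 2, $\mathrm P_\beta(b^2\le2k)\ge1/4$. Given $b^2\le2k$, with probability at least $c$ we have $r\ge\sqrt n/2$ and $s\ge1/2$, and then $x\ge\sqrt n/5$. The null probability of $Z\in[L-1,L]$ is at least $e^{-CL^2}$. Thus the type II error of $\psi$ is at least
$$c\,\epsilon\,e^{-n/8+\Lambda(\beta)+(L-1)\sqrt n/5-CL^2}.$$
Comparing the two errors gives the claim. ∎

The requirement of three controls cannot be dropped.

**Theorem 4 (No free lunch with two controls).** *Under Assumptions 1 and 2, suppose that $\sigma$ is known, $k\le2$, and $z>1$, that is, $\alpha<0.3173\ldots$. Then every free test equals the plan almost everywhere.*

*Proof.* We use the method of Blyth (1951). Constants may now depend on $X$. By sufficiency, take $\psi$ to be a function of $(W,U,Z)$. By appending irrelevant Gaussian coordinates, take $U\in\mathbb R^2$.

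For $0<\varsigma<2$, put
$$\mathcal K(Z)=\int_0^\infty\{\cosh(\theta Z)e^{-\theta^2/2}-1\}\,\theta^{-1-\varsigma}d\theta.$$
This function is even and strictly convex. Its value at $z$ tends to $-\infty$ as $\varsigma\downarrow0$. Since $z>1$, it tends to $+\infty$ as $\varsigma\uparrow2$. Choose $\varsigma$ so that $\mathcal K(z)=0$.

For large $j$, and with $v=1+\|\mu\|^2$, define
$$\sqrt{\pi_j(\mu)}=\frac{\log(1+j/v)}{\log(1+j)},\qquad q_j(\mu)=\frac{j\sqrt{\pi_j(\mu)}}{\sqrt v\,(v+j)\log(1+j)}.$$
Direct calculation gives the following properties:

- $\pi_j$ is integrable and tends to one pointwise.
- $\log\pi_j$ and $\log q_j$ are Lipschitz, uniformly in $j$.
- $\|\nabla\pi_j\|\le4q_j$ and $\sup q_j/\pi_j\to0$.
- $\int q_j^2/\pi_j\le C/\log j$.

Let $g_j$ be the convolution of $\pi_j$ with the standard normal density. Then $g_j\asymp\pi_j$, and its first two derivatives are bounded by $Cq_j$.

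Let $\mathcal D(\tau,\mu)$ be the difference in rejection probability between $\psi$ and $\phi$. Since $\psi$ is free,
$$\tfrac12\mathcal D(\tau,\mu)+\tfrac12\mathcal D(-\tau,\mu)-\mathcal D(0,\mu)\ge0.$$
Integrate against $\pi_j(\mu)\,d\mu\;\tau^{-1-\varsigma}d\tau$. Fubini's theorem applies because the corresponding difference of densities has $L^1$ norm $O(\min(\tau^2,1))$. We obtain
$$0\le\mathrm E_W\mathrm E_0\int(\psi-\phi)\,S_j\,dU,$$
where
$$S_j=\int_0^\infty\Big\{\tfrac12\sum_\pm e^{\pm\tau mZ-\tau^2m^2/2}g_j(U\mp\tau w)-g_j(U)\Big\}\tau^{-1-\varsigma}d\tau.$$

There are finitely many assignments, and each has $m>0$. Taylor expansion of $g_j$ therefore gives
$$|S_j-m^\varsigma\mathcal K(Z)g_j(U)|\le Cq_j(U)\qquad\text{for }|Z|\le z+1.$$
Since $S_j$ is convex in $Z$, it follows for large $j$ that $S_j\ge cg_j$ whenever $|Z|\ge z+1$.

Put $\Delta(Z)=\min(||Z|-z|,1)$. These bounds imply
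$$(\psi-\phi)S_j\le-c\,|\psi-\phi|\,\Delta\,g_j+(Cq_j-c\,\Delta\,g_j)_+.$$
The last term has null mean at most $Cq_j^2/g_j$. Consequently
$$\mathrm E_W\mathrm E_0\int|\psi-\phi|\,\Delta\,g_j\,dU\le C/\log j.$$
Fatou's lemma gives $\psi=\phi$ almost everywhere. ∎

## V. Conclusion

For fixed $k\ge3$ and $R^2$ bounded away from one, a free ML finding needs a $t$-statistic of about $2\sqrt{\log n}$. Theorem 3 shows that a researcher who wants a fixed critical value must give up some power, as the one-degree-of-freedom test does. With proportionally many controls of small leverage, a fixed critical value is free.

The exact guarantees concern one pre-specified coefficient, fair-coin assignment, and the normal linear model with a constant effect. Size and power are averaged over the assignment. The constants are not optimized and are likely to be conservative. The case $k\le2$ with unknown variance remains open.
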